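\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3.2cm]{geometry}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Mutual absolute continuity of optimal measures:\\
a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Belavkin asserts that positive measures maximizing a linear
functional under an information constraint can be chosen mutually absolutely
continuous, if the information functional has a strictly convex dual. Two
examples on a two-point set show that the statement is false as printed. We
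prove all three of its conclusions, in a stronger form, for convex functionals
on positive measures, classical or quantum. The proof consists of a Lagrange
multiplier and one inequality. For convex functionals on signed measures, we
identify a missing hypothesis and show that it is also necessary when the
sublevel sets are compact. Strict sub-optimality of deterministic Markov
transition kernels follows.
\end{abstract}

\section{Introduction}

The reason why an optimal measure cannot lose part of its support can be seen
already on a finite set $\Omega$. Let $F$ be a functional on non-negative
functions $z:\Omega\to\bR$, and suppose that $y$ attains the supremum
\[
F^\ast(w)=\sup_{z\geq0}\Bigl\{\sum_{\omega}w(\omega)z(\omega)-F(z)\Bigr\}.
\]
If $y(\omega)=0$, then lowering $w(\omega)$ costs $y$ nothing and helps none of
its competitors. Thus $F^\ast$ is constant along a half-line, and it is not
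strictly convex. This paper develops that observation into a proof of a
corrected form of the main theorem of Belavkin \cite{Belavkin}.

That theorem (\cite{Belavkin}, Theorem~1) concerns the family $\{y_\beta\}_x$ of
all maximizers of a linear functional $x$ on the sublevel sets of a closed
functional $F$. Its hypotheses are that these maximizers are non-negative and
that $F^\ast$ is strictly convex. Its conclusions are the following.
\begin{enumerate}
\item Some subfamily, representing all intermediate levels of the constraint, is
mutually absolutely continuous.
\item The end points of the family, a minimizer $y_0$ of $F$ and an
unconstrained maximizer $\delta_x$, are absolutely continuous with respect to
this subfamily.
\item If $F^{\ast\ast}$ is strictly convex, then the subfamily omits only the
end points.
\end{enumerate}
The argument in \cite{Belavkin} uses monotonicity of optimal value functions, a
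proposition on zero solutions, completely positive localizations onto
subalgebras, and duality on factor spaces. We know of no other proof.

The literal statement is false, and so we do not prove it. It allows $F$ to be
non-convex, and it requires positivity for one objective $x$ only. Each of these
features leads to a counterexample. We prove the theorem for convex $F$ that is
either defined on positive measures or satisfies a stability condition. The
spaces are as general as in \cite{Belavkin}, and the conclusions are stronger:
no subfamily has to be selected, and no assumption on $F^{\ast\ast}$ is needed.
For strictly convex $F$ with compact sublevel sets, our theorem covers every
instance in which the printed one is true.

The ingredients are classical. A subgradient remains a subgradient when a normal
to the domain is added to it. This fact underlies the duality between essential
smoothness and essential strict convexity (\cite{Rockafellar}, Section~26; see
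\cite{BBC} for Banach spaces). The closest precursor of our argument is Remark~3
of \cite{Belavkin}, which proposes, when $\dom F$ is the whole positive cone, to
invoke a result placing the solutions in its interior. We need no interior,
which matters because the positive cone of $L^1[0,1]$, for example, has none.
For the Kullback-Leibler divergence, domination by the optimal measure goes back
to Csisz\'ar \cite{Csiszar}. Minimizers of general integral functionals are
studied in \cite{CsiszarMatus}, and conditions for sparse solutions on a finite
simplex in \cite{Blondel}. None of these results is used below.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:optimality}
constructs the Lagrange multiplier. Section~\ref{sec:main} contains the main
theorem, followed by the counterexamples. In Section~\ref{sec:kernels} we deduce
the separation of deterministic and non-deterministic kernels. The last section
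summarizes the scope of the results.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Ordered spaces in duality}

Let $X$ and $Y$ be real linear spaces with a bilinear pairing
$\pair{\cdot}{\cdot}$. For a $\ast$-algebra and its dual, take the Hermitian
parts. Let $X_+\subset X$ be a convex cone. The positive measures are the
elements of
\[
Y_+:=\{y:\pair{h}{y}\geq0\ \text{ for all }h\in X_+\}.
\]
For $y,z\in Y_+$, we call $z$ \emph{absolutely continuous} with respect to $y$,
and write $z\ll y$, if
\[
h\in X_+,\quad\pair{h}{y}=0\qquad\Longrightarrow\qquad\pair{h}{z}=0.
\]
Taking for $h$ the indicator of a set, or the projection onto a subspace, gives
the usual classical and quantum notions. Likewise, $z\ll y$ means that $z$
vanishes on any subalgebra $M$ that is spanned by its positive elements and on
which $y$ vanishes. This is the form used in \cite{Belavkin}.

\subsection{Variational problems}

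Fix $x\in X$ and $F:Y\to\bR\cup\{\infty\}$ with non-empty domain
$\dom F:=\{F<\infty\}$. For $\lambda\in\bR$, put
$C(\lambda):=\{z:F(z)\leq\lambda\}$ and
\begin{align*}
\overline x(\lambda)&:=\sup\{\pair{x}{z}:z\in C(\lambda)\},&
\lambda_0&:=\inf F,\\
\overline\upsilon&:=\sup\{\pair{x}{z}:z\in\dom F\},&
\overline\lambda&:=\inf\{\lambda:\overline x(\lambda)=\overline\upsilon\},
\end{align*}
where $\inf\varnothing=\infty$. A \emph{solution at level} $\lambda$ is a
maximizer of $x$ on $C(\lambda)$, and $\{y_\beta\}_x$ is the family of solutions
at all levels.

\begin{definition}[Proper solution]
A solution $y$ is \emph{proper} if $F(y)>\lambda_0$ and
$\pair{x}{y}<\overline\upsilon$. The remaining solutions are the \emph{end
points}: minimizers $y_0$ of $F$ and maximizers $\delta_x$ of $x$ on $\dom F$.
\end{definition}

\subsection{Subgradients and strict convexity}

The dual functional and the subdifferential at $y\in\dom F$ are
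\begin{align*}
F^\ast(w)&:=\sup\{\pair{w}{z}-F(z):z\in\dom F\},\\
\partial F(y)&:=\{w\in X:\pair{w}{z-y}\leq F(z)-F(y)\ \text{ for all }z\in\dom F\}.
\end{align*}
We say that $F^\ast$ is \emph{strictly convex} if it is finite and affine on a
segment $[w,w']$ only when $w-w'$ is constant on $\dom F$. Ordinary strict
convexity implies this. The weaker version is needed for functionals on
probability measures, for which $F^\ast(w+c1)=F^\ast(w)+c$.

The set $\partial F(y)$ is convex, and $F^\ast(w)=\pair{w}{y}-F(y)$ is affine on
it. Strict convexity of $F^\ast$ therefore gives
\begin{equation}
w,w'\in\partial F(y)\quad\Longrightarrow\quad
\pair{w-w'}{z-y}=0\ \text{ for all }z\in\dom F.
\label{eq:unique}
\end{equation}

\section{Optimality conditions}
\label{sec:optimality}

We need the standard multiplier rule for one constraint (cf.\
\cite{Rockafellar}, Section~28). It follows from a comparison of slopes, without
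any topology.

\begin{proposition}[Lagrange multiplier]
\label{pr:multiplier}
Let $F$ be convex, and let $y$ be a solution at level $\lambda$. Then $y$ is
proper if and only if $\lambda\in(\lambda_0,\overline\lambda)$. In this case
$F(y)=\lambda$, and $\beta x\in\partial F(y)$ for some $\beta>0$.
\end{proposition}

\begin{proof}
Each of the two conditions implies $\lambda>\lambda_0$ and
$\pair{x}{y}<\overline\upsilon$, so assume these inequalities. If
$F(z_1)=\lambda-a$ and $F(z_2)=\lambda+b$ with $a,b>0$, then
$(bz_1+az_2)/(a+b)\in C(\lambda)$. Optimality of $y$ gives
\[
\frac{\pair{x}{z_2-y}}{F(z_2)-\lambda}\leq\frac{\pair{x}{y-z_1}}{\lambda-F(z_1)}.
\]
Let $\alpha$ be the supremum of the left side over all such $z_2$. Some element
of $\dom F$ has a larger value of $x$ than $y$, and it lies outside
$C(\lambda)$, so $\alpha>0$. Some $z_1$ exists, so $\alpha<\infty$. We obtain
\[
\pair{x}{z-y}\leq\alpha\,[F(z)-\lambda]\qquad\text{for all }z\in\dom F,
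\]
where the case $F(z)=\lambda$ is optimality of $y$. Taking $z=y$ shows that
$F(y)=\lambda$. Hence $y$ is proper and $\alpha^{-1}x\in\partial F(y)$. Finally,
$\overline x(\mu)\leq\pair{x}{y}+\alpha(\mu-\lambda)<\overline\upsilon$ for
$\mu$ slightly above $\lambda$, and so $\lambda<\overline\lambda$.
\end{proof}

In particular, a proper solution is a solution at only one level. Hence the
value $\pair{x}{y}$ of proper solutions increases strictly with the level.

\section{Optimal measures}
\label{sec:main}

We first prove the main theorem. We then show why its hypotheses have to differ
from the printed ones.

\subsection{Mutual absolute continuity}

The observation from the Introduction takes the following form.

\begin{proposition}[Domination]
\label{pr:domination}
Let $\dom F\subseteq Y_+$, and let $F^\ast$ be strictly convex. If
$\partial F(y)\neq\varnothing$, then $z\ll y$ for every $z\in\dom F$.
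\end{proposition}

\begin{proof}
Let $w\in\partial F(y)$, $h\in X_+$ and $\pair{h}{y}=0$. For all $z\in\dom F$,
\[
\pair{w-h}{z-y}=\pair{w}{z-y}-\pair{h}{z}\leq F(z)-F(y).
\]
Thus $w-h\in\partial F(y)$, and (\ref{eq:unique}) gives $\pair{h}{z}=0$.
\end{proof}

Nothing more is needed for positive measures. To include functionals that are
finite at some signed measures, we use the following condition.

\begin{definition}[Stable positivity]
A family $\{y_\beta\}_x\subseteq Y_+$ is \emph{stably positive} if, for every
$\lambda\in(\lambda_0,\overline\lambda)$ and every $h\in X_+$ not vanishing on
the whole family, there is $t>0$ such that
\begin{equation}
\sup\{\pair{x-th}{z}:z\in C(\lambda)\}
=\sup\{\pair{x-th}{z}:z\in C(\lambda),\ \pair{h}{z}\geq0\}.
\label{eq:stable}
\end{equation}
\end{definition}

Equality~(\ref{eq:stable}) is automatic if $\dom F\subseteq Y_+$. It also holds
whenever the perturbed objective $x-th$ has a non-negative maximizer on
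$C(\lambda)$.

\begin{theorem}[Mutual absolute continuity]
\label{th:main}
Let $F$ be convex and $F^\ast$ strictly convex. Assume one of the following:
\begin{itemize}
\item[(a)] $\dom F\subseteq Y_+$;
\item[(b)] solutions exist at all levels in $(\lambda_0,\overline\lambda)$, and
$\{y_\beta\}_x$ is stably positive.
\end{itemize}
Let $\{y^\circ_\beta\}_x$ consist of all solutions at levels
$\lambda\in(\lambda_0,\overline\lambda)$. Then:
\begin{enumerate}
\item The measures $y^\circ_\beta$ are mutually absolutely continuous.
\item Every end point $y_0$ or $\delta_x$ is absolutely continuous with respect
to every $y^\circ_\beta$.
\item $\{y^\circ_\beta\}_x$ is $\{y_\beta\}_x$ with the end points removed.
\end{enumerate}
\end{theorem}

\begin{proof}
Item~3 is part of Proposition~\ref{pr:multiplier}. For items 1 and 2, fix a
proper solution $y$, at level $\lambda$. We must show that $z\ll y$ for every
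solution $z$. By Proposition~\ref{pr:multiplier}, $\beta x\in\partial F(y)$ for
some $\beta>0$.

(a) Apply Proposition~\ref{pr:domination}.

(b) Suppose that $h\in X_+$ vanishes at $y$, but not on the whole family, and
take $t$ as in~(\ref{eq:stable}). If $z\in C(\lambda)$ and $\pair{h}{z}\geq0$,
then $\pair{x-th}{z}\leq\pair{x}{y}=\pair{x-th}{y}$. So $y$ maximizes both $x$
and $x-th$ on $C(\lambda)$, and hence also $x-sh$ for $0<s\leq t$. Some
$z'\in\dom F$ has $\pair{x}{z'-y}>0$. Choose $s$ so small that
$\pair{x-sh}{z'-y}>0$. Then $y$ is a proper solution for $x-sh$, and therefore
$\beta'(x-sh)\in\partial F(y)$ for some $\beta'>0$. By~(\ref{eq:unique}),
\[
\beta's\,\pair{h}{z}=(\beta'-\beta)\,\pair{x}{z-y}\qquad\text{for all }z\in\dom F.
\]
The left side is non-negative when $z$ is a solution. However, $\pair{x}{z-y}$
is negative for proper solutions below level $\lambda$ and positive for those
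above it. Thus $\beta'=\beta$, and $h$ vanishes on $\dom F$, a contradiction.
\end{proof}

The comparison of signs at the end adapts the idea behind Proposition~4 of
\cite{Belavkin}.

\begin{remark}[Existence]
The subfamily has an element at each level in $(\lambda_0,\overline\lambda)$
whenever the maxima are attained, for instance if the sets $C(\lambda)$ are
$\sigma(Y,X)$-compact. Attainment must be read as a premise of the printed
theorem too. Indeed, take $x=(1,0)$ and $F(u,v)=u\ln u-u+1+1/v$ on
$\{u\geq0,\ v>0\}$. This $F$ is closed and convex, and
$F^\ast(s,t)=e^s-1-2\sqrt{-t}$ is strictly convex on its domain $\{t\leq0\}$.
Here $(\lambda_0,\overline\lambda)=(0,\infty)$, but there are no solutions,
because increasing $v$ always leaves room to increase $u$.
\end{remark}

\begin{remark}[Non-convex functionals]
\label{rm:nonconvex}
In \cite{Belavkin}, solutions are identified with elements of
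$\partial F^\ast(\beta x)$. If one takes this as their definition, then case~(a)
needs no convexity of $F$. Let $\dom F\subseteq Y_+$, so that $F^\ast$ is
non-decreasing, and let $y\in\partial F^\ast(w)$. If $h\in X_+$ and
$\pair{h}{y}\leq0$, then
\[
F^\ast(w)\leq F^\ast(w)-t\pair{h}{y}\leq F^\ast(w-th)\leq F^\ast(w)
\qquad\text{for all }t\geq0.
\]
Ordinary strict convexity forces $h=0$. So $y$ is strictly positive, and
$z\ll y$ for all $z\in Y_+$.
\end{remark}

\subsection{Necessity of the corrections}
\label{sec:examples}

In both examples $X=Y=\bR^2$ with the coordinatewise order, and
$r_+:=\max\{r,0\}$. In both, the sublevel sets are compact, $\dom F$ has
non-empty interior, $\overline\lambda=\infty$, and every hypothesis of the
printed theorem holds.

\begin{example}[Positivity for one objective is not enough]
Let $x=(1,0)$ and
\[
F(u,v)=u^2+v^2+(1-u-v)_+^2.
\]
This functional is strictly convex and differentiable, and it grows
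quadratically, so the supremum defining $F^\ast$ is always attained. If $F^\ast$
is affine on $[w,w']$, then a point $y$ attaining the supremum for the midpoint
attains it for both ends, and $w=\nabla F(y)=w'$. Thus $F^\ast$ and
$F^{\ast\ast}=F$ are strictly convex in the ordinary sense.

For fixed $u$, the unique minimizer in $v$ is $(1-u)_+/2$, and the minimum is
$m(u)=u^2+(1-u)_+^2/2$. The function $m$ has its least value $1/3$ at $u=1/3$,
and increases strictly afterwards. So the solution at each level is unique, and
the solutions are
\[
\bigl(u,\ (1-u)_+/2\bigr)\quad\text{at level }\lambda=m(u),\qquad u\geq1/3.
\]
They are all non-negative. Their second coordinate is positive for $\lambda<1$
and zero for $\lambda\geq1$. Hence conclusion~1 fails, and $y_0=(1/3,1/3)$ is
not absolutely continuous with respect to the solutions at levels
$\lambda\geq1$.

The step of \cite{Belavkin} that breaks down is the localization
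$[y_\beta]\in\partial F^\ast(\beta\Pi_Mx)$. For $M=\{0\}\times\bR$ we have
$\Pi_Mx=0$, and the restriction of $F^\ast$ to $M$ has derivative $1/3$ there.
Yet $y_\beta$ vanishes on $M$ for $\lambda\geq1$.
\end{example}

\begin{example}[Convexity cannot be omitted]
Let $k(u)=u\ln u-u+1$ for $u\geq0$, and $k(u)=\infty$ for $u<0$. Then
$k\geq k(1)=0$, $k(0)=k(e)=1$, and $k^\ast(s)=e^s-1$, attained at $u=e^s$. Cut
the graph of $k$ at $u=e$, and slide its right part along the tangent:
\[
\varphi(u):=\begin{cases}
k(u)&\text{if }0\leq u\leq e,\\
k(u-2)+2&\text{if }u\geq e+2,\\
\infty&\text{otherwise.}
\end{cases}
\]
The first branch contributes at most $k^\ast(s)$ to $\varphi^\ast(s)$, with
equality for $s\leq1$. The second contributes at most $k^\ast(s)+2(s-1)$, with
equality for $s\geq1$. Therefore the closed functional
$F(u,v):=\varphi(u)+k(v)$, whose domain lies in $Y_+$, has the strictly convex
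dual
\[
F^\ast(s,t)=e^s+e^t-2+2(s-1)_+.
\]
Here $\lambda_0=0$. Take $x=(1,-1)$. Every point of $C(1/2)$ has two positive
coordinates, because $k(0)=1$. Every point of $C(2)$ has $u\leq e$ and $v\geq0$,
because $\varphi\geq3$ on the second branch. Since $F(e,0)=2$, the only solution
at level $2$ is $(e,0)$, and conclusion~1 fails.

The step that breaks down here is the identification of
$\{F^{\ast\ast}\leq\lambda\}$ with the closed convex hull of $C(\lambda)$ in the
proof of Proposition~1 of \cite{Belavkin}. Indeed,
$F^{\ast\ast}(e+1,1)\leq\frac12[F(e,1)+F(e+2,1)]=2$.
\end{example}

Under compactness, stable positivity cannot be replaced by anything weaker.

\begin{proposition}[Converse]
\label{pr:converse}
Let the sets $C(\lambda)$ be $\sigma(Y,X)$-compact, and let
$\{y_\beta\}_x\subseteq Y_+$. If items 1--3 of Theorem~\ref{th:main} hold, then
the family is stably positive.
\end{proposition}

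\begin{proof}
Let $\lambda\in(\lambda_0,\overline\lambda)$, and let $h\in X_+$ not vanish on
the whole family. By items 1--3, $\pair{h}{y}>0$ for every solution $y$ at level
$\lambda$. Fix one such $y$. The compact set
$K=\{z\in C(\lambda):\pair{h}{z}\leq0\}$ contains no solution at this level, so
$\pair{x}{y-z}\geq\varepsilon$ on $K$ for some $\varepsilon>0$. Since $h$ is
bounded on $K$, we have $\pair{x-th}{y-z}>0$ on $K$ for small $t>0$. This
gives~(\ref{eq:stable}).
\end{proof}

For strictly convex $F$ with compact sublevel sets, $F^{\ast\ast}=F$, and items
1--3 are exactly the printed conclusions. In this class, under the printed
hypotheses, they hold if and only if the family is stably positive.

\section{Optimal Markov transition kernels}
\label{sec:kernels}

Let $A$ and $B$ be measurable spaces. Let $X$ be a space of measurable functions
on $A\times B$, ordered pointwise and containing $x$ and all indicators, and let
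$Y$ be a space of measures integrating these functions. Denote by
$\cP(A\times B)$ the set of probability measures in $Y$.

\begin{definition}[Deterministic measure]
A measure $p\in\cP(A\times B)$ is \emph{deterministic} if it has a transition
kernel $\delta_{f(b)}$ with measurable $f:B\to A$, or a kernel of this form from
$A$ to $B$.
\end{definition}

Having the kernel $\delta_{f(b)}$ means that
$p(S\times T)=p(A\times(T\cap f^{-1}(S)))$ for all measurable $S$ and $T$. This
is equivalent to
\begin{equation}
p\bigl(S\times f^{-1}(A\setminus S)\bigr)=0\qquad
\text{for all measurable }S\subseteq A.
\label{eq:null}
\end{equation}
In one direction, take $T=f^{-1}(A\setminus S)$. In the other, (\ref{eq:null})
for $S$ and for $A\setminus S$ shows that both sides equal
$p(S\times(T\cap f^{-1}(S)))$. Condition~(\ref{eq:null}) involves only null
sets. So if $p$ is deterministic and $q\ll p$, then $q$ is deterministic.

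We now obtain Theorem~2 of \cite{Belavkin} for convex $F$. It is assumed there
that $F$ is minimized in the interior of $\cP(A\times B)$, where measures are
non-deterministic. We need only one non-deterministic measure in $\dom F$. Put
$\overline\upsilon_0:=\lim_{\lambda\downarrow\lambda_0}\overline x(\lambda)$.

\begin{theorem}[Sub-optimality of deterministic kernels]
Let $F$ be convex and $F^\ast$ strictly convex, and let
$\dom F\subseteq\cP(A\times B)$ contain a non-deterministic measure $q$. Let
$p_\beta$ be a solution, and let $p_f$ be deterministic. Then:
\begin{enumerate}
\item $p_f$ is a solution if and only if $p_f\in\dom F$ and
$\pair{x}{p_f}=\overline\upsilon$.
\item If $F(p_f)=F(p_\beta)\in(\lambda_0,\overline\lambda)$, then
$\pair{x}{p_f}<\pair{x}{p_\beta}$.
\item If
$\pair{x}{p_f}=\pair{x}{p_\beta}\in(\overline\upsilon_0,\overline\upsilon)$,
then $F(p_f)>F(p_\beta)$.
\end{enumerate}
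\end{theorem}

\begin{proof}
If $p$ is a proper solution or a minimizer of $F$, then $\partial F(p)$ contains
$\beta x$ or $0$, respectively. By Proposition~\ref{pr:domination}, $q\ll p$,
and so $p$ is non-deterministic. A deterministic solution must therefore
maximize $x$ on $\dom F$. Conversely, such a maximizer $p_f$ is a solution at
level $F(p_f)$. This proves item~1.

In items 2 and 3, $p_\beta$ is a proper solution at level $F(p_\beta)$. In
item~2 this follows from Proposition~\ref{pr:multiplier}. In item~3 it holds
because $x\leq\overline\upsilon_0$ at all minimizers of $F$. If the asserted
inequality failed, then $p_f$ would be a solution at the same level, and hence
proper. This has just been excluded.
\end{proof}

\section{Discussion}

For a convex functional on positive measures, mutual absolute continuity follows
from two facts. Every proper solution has a subgradient, and a null set of that
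solution would produce a second subgradient. The proof uses neither
multiplication in $X$ nor closedness of $F$, so the commutative and
non-commutative cases are treated together, without localization.

The examples show that the generality claimed in \cite{Belavkin} cannot be
attained. For non-convex $F$, we obtain domination only by solutions that admit
a multiplier (Proposition~\ref{pr:domination} and Remark~\ref{rm:nonconvex}).
For convex $F$ with compact sublevel sets, Theorem~\ref{th:main} and
Proposition~\ref{pr:converse} determine exactly when items 1--3 hold for all
proper solutions. If stable positivity fails and solutions are not unique, a
smaller subfamily may still be mutually absolutely continuous. We make no claim
about that case.

\end{document}
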